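# Adaptive Wage Setting in Akerlof's Market

Claude

*Autonomous unpublished manuscript*

### Adverse Selection Lowers the Regret Exponent to 1/2 for Profit and 4/7 for Welfare

**Abstract.** A monopsonist offers wages to $K$ workers. It never sees reservation wages, and it sees productivity only after a hire. We determine the cost of learning in the textbook model of adverse selection, where the reservation wage is an unknown nondecreasing function of productivity. If workers' surplus has weight $\lambda\in[0,1)$, the minimax regret is
$$\tilde\Theta\big(\sqrt K+(\lambda K)^{4/7}\big),$$
both for independent workers and for arbitrary sequences fixed in advance. No smoothness, density or prior is assumed, and the benchmark is the best wage in the continuum. The previous guarantee was $\tilde{\mathcal O}(K^{2/3})$. An adversary who reacts to past offers can still force regret of order $(\lambda K)^{2/3}$. The upper bound also applies to posted pricing and taxation when each transaction reveals the customer's rank.

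**Key Words:** Adverse Selection, Asymmetric Feedback, Minimax Regret, Monopsony, Online Learning

## 1 Introduction

A firm that does not know its labour supply must learn it by making offers. [Gonzalez Perez, 2023] formalised this as the generalised monopolist problem (GMP), in which productivity is revealed only when an offer is accepted. That paper obtained a regret rate of $K^{2/3}$ and suggested that such *asymmetric feedback* might produce new rates in canonical problems.

Its lower bound uses workers who are all equally productive, so the hard market has no adverse selection. In the canonical model of [Akerlof, 1970] and [Mas-Colell et al., 1995, Section 13.B], better workers demand higher wages: $v=r(u)$ with $r$ increasing. Most simulations in [Gonzalez Perez, 2023] use this model, but its minimax regret was unknown.

**Contribution to the Literature.** We find that regret up to logarithmic factors, uniformly in $\lambda$.

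| Objective | Previous upper bound | Minimax regret, stochastic or adversarial |
|---|---|---|
| Profit, $\lambda=0$ | $\tilde{\mathcal O}(K^{2/3})$ | $\tilde\Theta(K^{1/2})$ |
| Welfare, fixed $\lambda>0$ | $\tilde{\mathcal O}(K^{2/3})$ | $\tilde\Theta(K^{4/7})$ |

Adverse selection therefore helps the learner. A profit maximiser learns at the rate it would achieve if every productivity and reservation wage were disclosed after each period. A policymaker who values workers' surplus learns strictly more slowly.

The main difficulty is the upper bound for arbitrary sequences. A hire reveals something about earlier workers, so the firm must keep revising the past. Our algorithm pays for these revisions with momentum at every dyadic time scale. It removes the effect of the remaining noise with corrective offers whose outcomes it discards.

**Paper Structure.** Section 2 defines the problem and Section 3 reviews related work. Section 4 explains what adverse selection reveals. Section 5 gives the algorithm and the bounds. Section 6 contains two applications, and Section 7 concludes. The longer proofs are in the Appendix.

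## 2 Set-Up, Notation and Regret

**Set-Up.** In period $t=0,\dots,K-1$ a worker arrives with productivity $u_t\in[0,1]$ and reservation wage $v_t\in[0,1]$. The firm offers $x_t\in[0,1]$ without seeing either. The worker is hired if $x_t\ge v_t$. The firm observes whether this happens and, if so, observes $u_t$. Welfare at wage $x$ is
$$S_t(x)=\mathbb 1(x\ge v_t)(u_t-x)+\lambda(x-v_t)^+ ,$$
where $\lambda\in[0,1)$ is known. We have $|S_t|\le1$, and $S_t(x)\le u_t-v_t$ whenever $x\ge v_t$.

**Definition 1.** *Akerlof Sequence.* A sequence of workers is Akerlof if $u_t\le u_{t'}$ implies $v_t\le v_{t'}$. Equivalently, $v_t=r(u_t)$ for some nondecreasing $r$.

The function $r$ is unknown. It may have jumps and flat pieces, and may cross the diagonal any number of times.

**Regret.** The regret of a policy is
$$\mathcal R=\mathbb E\Big[\sup_{x\in[0,1]}\sum_tS_t(x)-\sum_tS_t(x_t)\Big].$$
In the *stochastic* environment the $u_t$ are iid and $v_t=r(u_t)$. In the *adversarial* environment the sequence is any Akerlof sequence, fixed in advance with knowledge of the policy.

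**Notation.** We write $\|\cdot\|$ for the maximum norm. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 3 Literature Review

The rate $K^{2/3}$ is optimal, up to logarithms, for posted pricing [Kleinberg and Leighton, 2003] and for adaptive taxation [Cesa-Bianchi et al., 2025]. [Gonzalez Perez, 2023] adds unknown productivity to the latter problem.

One qualification is needed. For $\lambda=0$ the unrestricted GMP is the first-price auction with bandit feedback of [Cesa-Bianchi et al., 2024]. Their Theorem 1 gives regret at least $K/13$ in some iid market. The upper bound in [Gonzalez Perez, 2023] thus cannot hold against the whole continuum without a restriction; the step that fails is rounding to a grid. Lemma 2 below restores that step for Akerlof sequences. With this repair, $\tilde{\mathcal O}(K^{2/3})$ is the best earlier bound we know for our problem.

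Faster pricing rates are known when the seller may offer menus of lotteries [Dai et al., 2026], or identifies each of finitely many buyer types after the fact [Lykouris et al., 2025]. Here there is a single offer, and every worker may be of a new type. [Bar-On and Mansour, 2024] study feedback that evolves over time, with bounds in terms of its average accuracy.

The exponent $4/7$ comes from boundary estimation. The area under a Lipschitz or monotone support boundary can be estimated from $n$ points with error $n^{-3/4}$ [Korostelev and Tsybakov, 1993] [Reiß and Selk, 2017]. We borrow from that literature the estimator "area of an envelope plus a count of points beyond it", and the random-sign prior of our lower bound.

Several other tools are borrowed. One-sided importance weights appear in [Weed et al., 2016], and the entropy plus log-barrier regulariser in [Bubeck et al., 2018]. Negative Bregman terms are exploited in [Rakhlin and Sridharan, 2013], and our bonuses are related to the log-barrier argument of [Agarwal et al., 2017]. Splitting intervals into dyadic blocks is the Rademacher–Menshov device. Debiasing a Taylor expansion with independent subsamples is used in functional estimation [Koltchinskii and Li, 2023] and is close in spirit to Bernoulli factories [Nacu and Peres, 2005].

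## 4 Offline and Online Adverse Selection

### 4.1 The Offline Benchmark

Let $\mathcal X=\{0,1/B,\dots,1-1/B\}$.

**Lemma 2.** *Rounding.* For every Akerlof sequence,
$$\max_{x\in\mathcal X}\sum_tS_t(x)\ge\sup_{x\in[0,1]}\sum_tS_t(x)-K/B.$$

*Proof:* Take $x\in[a,b]$ with $a\in\mathcal X$ and $b=a+1/B$. Suppose first that every worker with $a<v_t\le x$ has $u_t\le b$. Move to wage $a$. Each worker who leaves contributed at most $u_t-v_t\le1/B$, and those who stay contribute no less than before.

Otherwise some worker with $v_t\le x$ has $u_t>b$. Then $b<1$, so $b\in\mathcal X$, and every worker with reservation wage above $x$ has productivity above $b$. Move to wage $b$. New hires contribute positively, and each old hire costs at most $1/B$ more. $\square$

### 4.2 What a Hire Reveals

**Proof by Comparison.** If a worker of productivity $u$ accepts wage $x$, every less productive worker would have accepted it too. One hire can therefore settle many counterfactuals about the past.

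**The Rate 4/7.** The following calculation is only a guide. Spend $n$ periods on uniformly random wages. The hires give an upper envelope for $r$ that exceeds it by about $n^{-1/2}$ for the average worker. A further $n$ random offers land in the gap about $\sqrt n$ times, which measures average surplus to within $n^{-3/4}$. The total cost $n+\lambda Kn^{-3/4}$ is smallest when $n$ is of order $(\lambda K)^{4/7}$.

**The Online Obstacle.** This accuracy concerns totals, and it is achieved by re-evaluating old workers. Standard bandit analyses instead charge for the variance of each period's estimate, which can stay large when new productivity levels keep arriving.

## 5 Bounds on Adaptive Adverse Selection

### 5.1 An Algorithm for Akerlof Markets

The firm may multiply all observed productivities by $1-1/K$, changing regret by at most 2. We can then append workers $(1,1)$, who yield zero welfare and preserve Definition 1. So a bound for horizon $K$ covers all shorter sequences, and we assume that $K=2^H$ is large. Set
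$$R=\sqrt K+(\lambda K)^{4/7},\quad\gamma=\frac RK,\quad B=\lceil\sqrt K\rceil,\quad\eta=\frac1{\Lambda RH^3},\quad\kappa=\Lambda H^3,\quad\rho=10^{-3},$$
where $\Lambda$ is a large absolute constant. We have $1/\gamma\le\sqrt K\le R$ and, for large $K$, $(H+1)\gamma\le1/4$.

A *block* is a set of periods $[k2^\ell,(k+1)2^\ell)\subseteq[0,K)$. Let $\mathcal D(s)$ be the partition of $[0,s)$ into at most $H$ blocks given by the binary expansion of $s$. Vectors are indexed by $x\in\mathcal X$.

**Kinds of Period.** Kinds are drawn independently across periods. With probability $\gamma$ a period is a *survey*. Otherwise it is *regular*, a *0-probe* or *spare*, with conditional probabilities $1/2$, $\gamma$ and $1/2-\gamma$.

A spare period receives a uniform label $g\in\{1,\dots,H\}$. It becomes a *$g$-probe* with probability $H\gamma/(1/2-\gamma)$, and is otherwise *corrective*. Thus a non-survey period is a $g$-probe with probability $\gamma$ for each $g=0,\dots,H$. It is corrective with probability $\pi=1/2-(H+1)\gamma\ge1/4$.

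Surveys and probes use a uniform wage on $[0,1]$. A regular period uses wage 1 with probability $\gamma$, and otherwise draws from a distribution $p_t$ on $\mathcal X$. Define
$$P_t(x)=\tfrac12\big[\gamma+(1-\gamma)\,p_t([x,1])\big],\qquad\omega_t(x)=\frac{\mathbb 1(t\text{ regular},\ x_t\ge x)}{P_t(x)}.$$

**The Profit Account.** A pair $(t,x)$ is a *claim* if $\omega_t(x)>0$ and $v_t\le x$. Worker $t$ was then hired, so $u_t$ is known. The claim is *proved* in the first period $s\ge t$ such that some regular period $t'\le s$ has hired a worker with $u_{t'}\ge u_t$ at a wage at most $x$. By Definition 1 the firm can recognise proved claims.

For each $x$, time is divided into *spells*. The first starts at 0. If the current spell started at $b$, the next starts at the first $s$ with $p_s(x)/p_b(x)\notin[1/4,4]$. Wage $x$ receives two kinds of payment.

- A claim $(t,x)$ proved within the spell containing $t$ pays $\omega_t(x)(u_t-x)$ at the end of the period of its proof. All other claims *lapse*.
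- A spell starting at $b$ pays a bonus $128H/p_b(x)$ at the end of period $b$.

Let $\Pi_s(x)$ be the total paid to $x$ before period $s$.

**The Surplus Account.** For $t$ in a block $J$, let $\bar v_{t,J}$ be the lowest wage at which a survey in $J$ hired a worker of productivity at least $u_t$. Put $\bar v_{t,J}=1$ if there is none. Then $\bar v_{t,J}\ge v_t$. Define
$$A_s(x)=\sum_{J\in\mathcal D(s)}\sum_{t\in J}\omega_t(x)(x-\bar v_{t,J})^+,$$
$$N^g_s(x)=\frac1\gamma\sum_{J\in\mathcal D(s)}\sum_{t\in J}\mathbb 1\big(t\text{ is a }g\text{-probe},\ v_t\le x_t<\min\{x,\bar v_{t,J}\}\big).$$
Only hired workers contribute, so the firm can compute both.

**The Momentum Filter.** Write $s_\ell=2^\ell\lfloor s/2^\ell\rfloor$. For a sequence of vectors $Y$, let $\theta=\mathcal LY$ solve
$$\theta_s+\frac1{2H}\sum_{\ell=1}^H\theta_{s_\ell}=Y_s,\qquad 0\le s<K.\tag{1}$$
The system is triangular, so $\theta_s$ is a linear function of $Y_0,\dots,Y_s$. Taking maxima in (1) gives
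$$\max_s\|\theta_s\|\le2\max_s\|Y_s\|.\tag{2}$$

**From Scores to Wages.** Let $\varphi(y)=\eta^{-1}y\log y-\kappa\log y$ and $\Phi(q)=\sum_x\varphi(q(x))$. Let $Q(\theta)$ maximise $\langle q,\theta\rangle-\Phi(q)$ over distributions on $\mathcal X$. With coordinatewise division, put
$$F_\theta(z)=\frac{Q(\theta+z/\eta)}{Q(\theta)}-1,\qquad\Psi_\theta(z^1,\dots,z^H)=\sum_{k=1}^H\frac1{k!}F_\theta^{(k)}(0)[z^1,\dots,z^k],$$
where $F_\theta^{(k)}(0)$ is the $k$th derivative, viewed as a multilinear map.

> **Algorithm 1.** For $s=0,\dots,K-1$:
>
> 1. Set $\theta_s=\mathcal L(\Pi+\lambda A+\lambda N^0)_s$ and $p_s=Q(\theta_s)$.
> 2. For $g=1,\dots,H$, set $z_s^g=\eta\lambda\,\mathcal L(N^g-N^0)_s$ and $\tilde z_s^g=z_s^g\,\mathbb 1(\|z_s^g\|\le\rho)$.
> 3. Draw the kind of period. If it is corrective, draw $x_s$ from $p_s\cdot\big(1+\Psi_{\theta_s}(\tilde z_s^1,\dots,\tilde z_s^H)/\pi\big)$ and discard the outcome.
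> 4. Otherwise make the offer prescribed for that kind. In every period, update the accounts.

Appendix 8.1 verifies that step 3 defines a probability distribution. Outcomes of spare periods never affect $p_s$, and the proof depends on this.

### 5.2 Upper Bound on the Algorithm

**Theorem 3.** *Adversarial Upper Bound.* For every $K\ge2$, every $\lambda\in[0,1)$ and every Akerlof sequence, Algorithm 1 satisfies
$$\mathcal R\le C\big(\sqrt K+(\lambda K)^{4/7}\big)\log^4K.$$

The proof is in Appendix 8.1. The corrective periods make the firm behave, on average, like an ideal process in which the noisy counts are replaced by their means. The filter gives that process a credit whenever it moves over any block. The credit covers late payments, bonuses and revisions of the envelope.

### 5.3 Lower Bounds on the Problem

**Theorem 4.** *Stochastic Lower Bound.* For every $K$, every $\lambda\in[0,1)$ and every policy, some stochastic Akerlof market gives
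$$\mathcal R\ge c\big(\sqrt K+(\lambda K)^{4/7}\big).$$

In the hard market the firm must choose between hiring nobody and hiring everybody. Intermediate wages attract only lemons, but only they measure the lemons' surplus. See Appendix 8.2.

**Corollary 5.** *Optimality of Algorithm 1.* The minimax regret is $\tilde\Theta(\sqrt K+(\lambda K)^{4/7})$ in both environments.

*Proof:* A stochastic market is a mixture of Akerlof sequences. So the upper bound passes to the stochastic environment, and the lower bound to the adversarial one. $\square$

The sequence must be fixed in advance for Theorem 3 to hold.

**Proposition 6.** *Reactive Adversaries.* Suppose each worker may depend on earlier offers, subject to the realised sequence being Akerlof. Then every policy can be forced to suffer $\mathcal R\ge c(\lambda K)^{2/3}$.

The proof is in Appendix 8.3.

## 6 Economic Modelling and Policy Implications

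### 6.1 Pricing and Taxation with Ordinal Information

A customer with value $b_t\in[0,1]$ buys at price $y$ if $b_t\ge y$. The objective is $\mathbb 1(b_t\ge y)(y+\lambda(b_t-y))$. This is posted pricing for $\lambda=0$ and adaptive taxation for $\lambda>0$. Suppose a purchase reveals a signal $h_t\in[0,1]$, such as usage, and that value is an unknown nondecreasing function of the signal.

**Corollary 7.** Regret $\tilde{\mathcal O}(\sqrt K+(\lambda K)^{4/7})$ is achievable on every such sequence of customers.

*Proof:* Put $x=1-y$, $v_t=1-b_t$ and $u_t=1-h_t/K$. This is an Akerlof sequence, and the two objectives differ by at most $1/K$ per period. $\square$

### 6.2 Limited Information Processing Capacity

As in [Gonzalez Perez, 2023, Section 7.2], let feedback arrive only when an independent coin $\Theta_t$ with mean $p>0$ equals 1.

**Corollary 8.** On Akerlof sequences, regret $\tilde{\mathcal O}\big(\sqrt{K/p}+(\lambda K)^{4/7}p^{-3/7}\big)$ is achievable.

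*Proof:* Run Algorithm 1 on the periods with feedback, restarting with doubled horizons, and repeat each offer until feedback arrives. Since $\Theta_t$ is independent of $x_t$, for every fixed $x$,
$$p\,\mathbb E\sum_t(S_t(x)-S_t(x_t))=\mathbb E\sum_t\Theta_t(S_t(x)-S_t(x_t)).$$
Given the coins, the right side concerns a fixed Akerlof sequence of length $K'=\sum_t\Theta_t$. Apply Theorem 3 to each run, sum the geometric series, and use Jensen's inequality with $\mathbb EK'=pK$. $\square$

## 7 Conclusion

In Akerlof's market the link between productivity and reservation wages both causes adverse selection and makes hires informative. The resulting regret exponents are $1/2$ for profit and $4/7$ for welfare, with or without independence.

The result has limits. A factor $\log^4K$ separates the bounds, and the algorithm's constants are too large for practical use. The model also requires reservation wages to be an exact function of productivity. How the rates change under idiosyncratic noise is open.

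## 8 Appendix

### 8.1 Proof of the Upper Bound

Fix an Akerlof sequence. In this section $C$ does not depend on $\Lambda$. "With high probability" (whp) means with probability at least $1-CK^{-4}$.

We use [Freedman, 1975] in the following form. Suppose martingale differences are bounded by $b$ and their conditional variances sum to at most a constant $V$. Then their sum has absolute value at most $C(\sqrt{VH}+bH)$, except with probability $2K^{-8}$. Each union bound below involves at most $CK^3$ events. We also use that every interval of periods is a disjoint union of at most $2H$ blocks.

**Step 1: The correction is well defined.** We show that $F_\theta$ extends holomorphically to complex $z$ with $\|z\|<1/60$, and that $\|F_\theta\|\le1/20$ there.

Let $p=Q(\theta)$ and $\alpha_x=\eta\kappa/p(x)$. The first-order conditions for $Q(\theta+z/\eta)=p(1+\zeta)$ are
$$\log(1+\zeta_x)+\alpha_x\frac{\zeta_x}{1+\zeta_x}=z_x-\text{const},\qquad\langle p,\zeta\rangle=0.$$
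Put $y_x=(1+\alpha_x)\zeta_x$ and write the left side as $y_x+h_x(y_x)$. Then $h_x(0)=0$, and for complex $|y_x|\le1/20$,
$$|h_x'(y_x)|=\left|\frac{(1+\zeta_x)^{-1}+\alpha_x(1+\zeta_x)^{-2}}{1+\alpha_x}-1\right|\le\frac18 .$$
Let $\mathcal P$ subtract from a vector its average under weights proportional to $p(x)/(1+\alpha_x)$. Its norm is at most 2, and the conditions become $y=\mathcal P(z-h(y))$.

For $\|z\|<1/60$ this map is a $1/4$-contraction of the ball $\|y\|\le1/20$ into itself. Its iterates from 0 are holomorphic in $z$ and converge uniformly. For real $z$ the limit is real and solves the first-order conditions, which proves the assertion.

Apply Cauchy's estimate to the coefficient of $\tau_1\cdots\tau_k$ in $F_\theta(\sum_i\tau_iz^i)$. Since $k^k/k!\le e^k$,
$$\frac1{k!}\big\|F_\theta^{(k)}(0)[z^1,\dots,z^k]\big\|\le\frac1{20}\prod_{i=1}^k\big(60e\|z^i\|\big).$$
As $60e\cdot3\rho<1/2$, for complex arguments of norm at most $3\rho$ we get
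$$\|\Psi_\theta(z^1,\dots,z^H)\|\le\frac1{20},\qquad\|\Psi_\theta(z,\dots,z)-F_\theta(z)\|\le\frac1K.\tag{3}$$
Also $\langle p,F_\theta\rangle\equiv0$, so $\langle p,\Psi_\theta\rangle=0$. Since $\pi\ge1/4$, the vector $p(1+\Psi_\theta/\pi)$ is a distribution.

**Step 2: The envelope is tight.** We show that whp, for all blocks $J$,
$$\lambda^2\sum_{t\in J}(\bar v_{t,J}-v_t)\le CH\gamma R^2.\tag{4}$$
Let $m=\lceil\sqrt R\rceil$ and $0\le k<m$. List the workers in $J$ with $v_t\le k/m$ by decreasing productivity. Each is independently surveyed at a wage in $[k/m,(k+1)/m]$ with probability $\gamma/m$. Such a worker is hired, so he and everyone after him in the list have $\bar v_{t,J}\le(k+1)/m$.

Hence, except with probability $e^{-8H}$, at most $8Hm/\gamma$ workers satisfy both $v_t\le k/m$ and $\bar v_{t,J}>(k+1)/m$. Worker $t$ satisfies both for at least $m(\bar v_{t,J}-v_t)-2$ values of $k$. Summing over $k$,
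$$\sum_{t\in J}(\bar v_{t,J}-v_t)\le\frac{2K}m+\frac{8Hm}\gamma\le\frac{CHK}{\sqrt R}.$$
Now $\lambda^2K^2\le R^{7/2}$ gives (4).

**Step 3: The surplus estimates concentrate.** Define
$$d_{t,J}(x)=(x-v_t)^+-(x-\bar v_{t,J})^+\in[0,\bar v_{t,J}-v_t],\qquad\phi_t=\frac{\mathbb 1(t\text{ spare})}{1/2-\gamma},$$
$$\epsilon_J(x)=\lambda\sum_{t\in J}\big(\phi_t-\omega_t(x)\big)d_{t,J}(x).$$
Let $\mathcal E$ record which periods are surveys, and their wages. It determines every $d_{t,J}$ and the event (4).

Condition on $\mathcal E$ and on the past. In a non-survey period, each of the three variables
$$\omega_t(x)d_{t,J}(x),\qquad\phi_td_{t,J}(x),\qquad\gamma^{-1}\mathbb 1\big(g\text{-probe},\ v_t\le x_t<\min\{x,\bar v_{t,J}\}\big)$$
has mean $d_{t,J}(x)$ and lies in $[0,2/\gamma]$. Its variance is therefore at most $2d_{t,J}(x)/\gamma$. In a survey all three vanish.

By (4) and Freedman's inequality, $\lambda$ times each centred block sum is whp at most $C(HR+H/\gamma)\le CHR$ in absolute value. Using (2), whp, for all $J$, $s$ and $g$,
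$$\|\epsilon_J\|\le CHR,\qquad\|z_s^g\|\le C\eta H^2R\le\rho,\tag{5}$$
provided $\Lambda$ is large. So whp no truncation occurs. Always $\|z_s^g\|\le2\eta K/\gamma\le2\eta K^{3/2}$. Hence
$$\mathbb E\max_{s,g}\|\tilde z_s^g-z_s^g\|\le C\eta K^{-5/2},\qquad\mathbb E\max_{s,g}\|\tilde z_s^g-z_s^g\|^2\le C/K.\tag{6}$$

**Step 4: The backlog of claims is small.** Since $P_t(x)\ge\frac12\max\{\gamma,p_t([x,1])\}$, we have $p_t(x)\omega_t(x)\le2$. Give a claim $(t,x)$ the weight
$$w_t(x)=\min\{1,\ \omega_t(x)\nu_t(x)\},\qquad\nu_t(x)=\tfrac14p_t([v_t,x])+\tfrac1K,$$
and put $w_t(x)=0$ for other pairs. Every claim satisfies
$$p_t(x)\omega_t(x)\le4w_t(x).\tag{7}$$
We show that whp, for all $x$ and $s$,
$$\sum\big\{w_t(x):\ t\le s,\ (t,x)\text{ is unproved at the end of period }s\big\}\le8H.\tag{8}$$

Fix $x$ and a worker $j$. The set $T=\{t:v_t\le x,\ u_t\ge u_j\}$ is deterministic. Call $t\in T$ a *success* if it is regular and $v_t\le x_t\le x$. Given the past, a success has probability at least $p_t([v_t,x])/4$, and $w_t(x)$ has mean at most $\nu_t(x)$. Since $2^w\le1+w$ on $[0,1]$,
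$$\mathbb E\big[2^{w_t(x)}\mathbb 1(\text{no success at }t)\mid\text{past}\big]\le1+1/K.$$
By the maximal inequality for nonnegative supermartingales, the weight accumulated in $T$ before the first success exceeds $8H$ with probability at most $eK^{-8}$. Take a union bound over $x$ and $j$.

Now let $j$ be a least productive worker among the claims in (8). All those claims lie in $T$. There has been no success in $T$ up to $s$, since a success would prove $(j,x)$. This gives (8).

We also need a variance bound. For nonnegative $y_k$ with sum at most 1, comparison with an integral gives $\sum_ky_k/(\varepsilon+y_1+\dots+y_k)\le\log(1+1/\varepsilon)$. Therefore
$$\sum_x\frac{p_t(x)}{P_t(x)}\le CH,\qquad\sum_{x\ge v_t}\frac{p_t(x)}{\nu_t(x)}\le CH.\tag{9}$$
We have $\omega^2/w\le\omega^2+\omega/\nu$. Given the past, $\omega_t(x)$ has mean at most 1 and second moment at most $1/P_t(x)$. So
$$V:=\sum_{\text{claims}}\frac{p_t(x)\omega_t(x)^2}{w_t(x)}\quad\text{satisfies}\quad\mathbb EV\le CHK.\tag{10}$$

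**Step 5: Reduction to an ideal process.** Let $\mathcal C$ record $\mathcal E$, which other periods are regular, 0-probes or spare, and the wages of regular periods and 0-probes. All $\theta_s$ and $p_s$ are $\mathcal C$-measurable. Given $\mathcal C$, the labels, probe decisions and probe wages of spare periods keep their original independent laws. Define
$$\bar z_s=\mathbb E[\tilde z_s^g\mid\mathcal C],\qquad\vartheta_s=\theta_s+\bar z_s/\eta,\qquad q_s=Q(\vartheta_s).$$
By symmetry $\bar z_s$ is the same for all $g\ge1$. It depends only on periods before $s$, so $q_s$ is predictable. Since $\|\bar z_s\|\le\rho$, Step 1 gives, always,
$$|q_s(x)/p_s(x)-1|\le1/20.\tag{11}$$

Fix $s$ and drop it from the notation. We show that
$$\mathbb E\,\big\|\,\mathbb E[\Psi_\theta(\tilde z^1,\dots,\tilde z^H)\mid\mathcal C]-F_\theta(\bar z)\big\|\le C\gamma.\tag{12}$$
Given $\mathcal C$ and the labels, the $\tilde z^g$ are independent. Call their conditional means $\mu^g$. As $\Psi_\theta$ is affine in each argument, its conditional mean is $\Psi_\theta(\mu^1,\dots,\mu^H)$.

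Put $\Delta=\max_g\|\mu^g-\bar z\|\le2\rho$ and $f(\tau)=\Psi_\theta\big((\bar z+\tau(\mu^g-\bar z))_g\big)$. By (3), $\|f\|\le1/20$ on the complex disc $|\tau|\le2\rho/\Delta$. Cauchy's estimate and Schwarz's lemma give
$$\|f(1)-f(0)-f'(0)\|\le\tfrac3{20}(\Delta/2\rho)^2.$$
Here $\mathbb E[f'(0)\mid\mathcal C]=0$, and $\|f(0)-F_\theta(\bar z)\|\le1/K$ by (3). It remains to show $\mathbb E\Delta^2\le C\gamma$.

Without truncation, $\mu^g-\bar z$ would be $\eta\mathcal L$ applied to sums of at most $H$ terms
$$\lambda\sum_{t\in J}\big(H\,\mathbb 1(\text{label of }t\text{ is }g)-1\big)\phi_td_{t,J}(x).$$
Given $\mathcal C$, the summands are independent, centred and bounded by $4H$. Under (4) their variances total at most $CH^2\gamma R^2$. Each term is therefore whp at most $CH^2R\sqrt\gamma$ in absolute value. By (2), the untruncated difference is whp at most $C\eta H^3R\sqrt\gamma\le C\sqrt\gamma$. By (6) and $\Delta\le2\rho$, truncation and the exceptional event add at most $C/K$ to $\mathbb E\Delta^2$. This proves (12).

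Given the past, the law of $x_s$ is within $CH\gamma$ in total variation of $p_s(1+\Psi_{\theta_s}(\tilde z_s^1,\dots,\tilde z_s^H))$. Since $S_s$ is deterministic, (12) yields
$$\mathbb ES_s(x_s)\ge\mathbb E\langle q_s,S_s\rangle-CH\gamma.$$
Let $q^*$ put mass $1-1/K$ on a best wage in $\mathcal X$ and spread the rest uniformly. Given the past, $\omega_t(x)$ has mean $1-\gamma$. With Lemma 2,
$$\mathcal R\le CHR+\frac{\mathbb EG}{1-\gamma},\qquad G=\sum_t\langle q^*-q_t,\ \omega_tS_t\rangle.\tag{13}$$

**Step 6: The credit earned by the filter.** Set $q_K=q^*$. Let $D(y',y)=\varphi(y')-\varphi(y)-\varphi'(y)(y'-y)$. For a block $J=[a,b)$ put
$$\delta_J=q_b-q_a,\qquad D_J(x)=D(q_b(x),q_a(x)),\qquad\Gamma(x)=\sum_JD_J(x),\qquad\Gamma=\sum_x\Gamma(x).$$
Let $Y=\Pi+\lambda A+\lambda\,\mathbb E[N^1\mid\mathcal C]$. Then $\vartheta=\mathcal LY+\xi$, where $\xi_s=\mathbb E[\tilde z^1_s-z^1_s\mid\mathcal C]/\eta$. By (6), $\mathbb E\max_s\|\xi_s\|\le CK^{-5/2}$.

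The vectors $\vartheta_s$ and $\nabla\Phi(q_s)$ differ by a constant vector. So for each $\ell=0,\dots,H$,
$$\sum_s\langle q_{s+1}-q_s,\vartheta_{s_\ell}\rangle=\sum_{|J|=2^\ell}\langle\delta_J,\nabla\Phi(q_a)\rangle=\Phi(q^*)-\Phi(q_0)-\sum_{|J|=2^\ell}\sum_xD_J(x).$$
The distribution $q_0$ is uniform and $q^*\ge1/(KB)$. Thus
$$\Phi(q^*)-\Phi(q_0)\le\eta^{-1}\log B+\kappa B\log K\le C\Lambda RH^4.$$
Combining the levels with the weights in (1),
$$\sum_s\langle q_{s+1}-q_s,Y_s\rangle\le C\Lambda RH^4+3K\max_s\|\xi_s\|-\frac\Gamma{2H}.\tag{14}$$

We record two properties of $D$. From $\varphi''(y)=1/(\eta y)+\kappa/y^2$,
$$D(y',y)\ge\frac{(y'-y)^2}{2\eta\max\{y,y'\}}\ge\frac{(\sqrt{y'}-\sqrt y)^2}{2\eta},\qquad D(y',y)\ge\kappa\Big(\frac{y'}y-1-\log\frac{y'}y\Big).\tag{15}$$
Next, suppose $\eta|M|\le1$ or $y|M|\le\kappa/2$. The maximiser $y'$ of $M(y'-y)-D(y',y)$ solves $\eta^{-1}\log(y'/y)+\kappa(1/y-1/y')=M$, so $y'\le ey$. By (15) the maximum is at most $2\eta yM^2$. Applying this to $12HM$ gives
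$$M\delta_J(x)\le\frac{D_J(x)}{12H}+24H\eta\,q_a(x)M^2\quad\text{if }12H\eta|M|\le1\text{ or }24Hq_a(x)|M|\le\kappa.\tag{16}$$

**Step 7: Decomposition.** We have $\mathbb E[N_s^1\mid\mathcal C]=\sum_{J\in\mathcal D(s)}\sum_{t\in J}\phi_td_{t,J}$. Hence
$$Y_s(x)=\Pi_s(x)+\lambda\sum_{t<s}\omega_t(x)(x-v_t)^++\sum_{J\in\mathcal D(s)}\epsilon_J(x).$$
Each claim $(t,x)$ gives a surplus *item*, with amount $y=\lambda\omega_t(x)(x-v_t)$ and entry time $\tau=t+1$. Each paid claim also gives a profit item, with $y=\omega_t(x)(u_t-x)$ and $\tau$ the period after its proof. In both cases $|y|\le\omega_t(x)$.

An amount $y$ entering at time $\tau$ contributes $y(q^*(x)-q_\tau(x))$ to the left side of (14). A block $J$ belongs to $\mathcal D(s)$ exactly when it is the left half of a block whose right half $J'$ contains $s$. So $\epsilon_J$ contributes $\langle\delta_{J'},\epsilon_J\rangle$. Consequently
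$$G=\sum_s\langle q_{s+1}-q_s,Y_s\rangle+T_1+T_2+T_3,$$
where, writing $\beta=128H/p_b(x)$ for the bonus of a spell starting at $b$,
$$T_1=\sum_{\text{items}}y\,(q_\tau(x)-q_t(x)),\qquad T_3=-\sum_{\text{left halves }J}\langle\delta_{J'},\epsilon_J\rangle,$$
$$T_2=\sum_{\text{lapsed}}\omega_t(x)(u_t-x)(q^*(x)-q_t(x))-\sum_{\text{spells}}\beta\,(q^*(x)-q_{b+1}(x)).$$
We bound these terms on the event that (5) and (8) hold.

**Step 8: Late payments.** Split each item's interval $[t,\tau)$ into at most $2H$ blocks. Let $M_J(x)$ be the total amount of the items at $x$ that use $J=[a,b)$. Then $T_1=\sum_{J,x}M_J(x)\delta_J(x)$.

For such an item, $t$ and $a$ lie in the same spell, so $q_a(x)\le17p_t(x)$ by (11). Either $t=a$, which holds for at most two items, or the claim is unproved at the end of period $a-1$. By (8) the weights of these items total at most $10H$. By (7) and Cauchy–Schwarz,
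$$q_a(x)|M_J(x)|\le680H,\qquad q_a(x)M_J(x)^2\le170H\sum_{\text{items using }J}\frac{p_t(x)\omega_t(x)^2}{w_t(x)}.$$
For large $\Lambda$ the second condition in (16) holds. Therefore
$$T_1\le\frac\Gamma{12H}+C\eta H^3V.\tag{17}$$

**Step 9: Lapsed claims and bonuses.** The lapsed claims of a spell are all unproved at the end of its last period. By (7), (8) and $p_t(x)\ge p_b(x)/4$, their values $\omega_t(x)$ total at most $\beta$. So the terms in $q^*$ have nonpositive sum, and the spell contributes to $T_2$ at most
$$\beta\big(5p_b(x)+q_{b+1}(x)\big)\le CH\Big(1+\frac{q_{b+1}(x)}{q_b(x)}\Big)\le CH\Big(1+\frac{D_{[b,b+1)}(x)}\kappa\Big).$$
The last inequality uses (15) and $y\le2+2(y-1-\log y)$.

If $b<b'$ start consecutive spells, then $|\log(q_{b'}(x)/q_b(x))|\ge1$ by (11). Split $[b,b')$ into at most $2H$ blocks. Since $e^y-1-y\ge\min\{1,y^2\}/e$, (15) and Cauchy–Schwarz show that their values $D_J(x)$ total at least $\kappa/(2eH)$. Different spells use different blocks, so $x$ has at most $1+CH\Gamma(x)/\kappa$ spells. For large $\Lambda$,
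$$T_2\le CHB+\frac{CH^2\Gamma}\kappa\le CHB+\frac\Gamma{6H}.\tag{18}$$

**Step 10: Revisions of the envelope.** By (5), the first condition in (16) holds for $M=-\epsilon_J(x)$ when $\Lambda$ is large. If $J=[a,b)$, then $J'$ starts at $b$. Hence
$$T_3\le\frac\Gamma{12H}+24H\eta\sum_{J,x}q_b(x)\epsilon_J(x)^2,$$
with $J$ ranging over left halves. Let $\underline q_J(x)=\min_{t\in J}q_t(x)$. Split the interval from a minimising period to $b$ into blocks and use (15):
$$q_b(x)\le2\underline q_J(x)+2\Big(\sqrt{q_b(x)}-\sqrt{\underline q_J(x)}\Big)^2\le2\underline q_J(x)+8H\eta\sum_{\text{blocks }I\subseteq J}D_I(x).$$
Each $I$ lies in at most $H$ left halves. By (5), the last sum contributes at most $C\eta^2R^2H^5\Gamma\le\Gamma/(12H)$ to the bound on $T_3$. So
$$T_3\le\frac\Gamma{6H}+48H\eta\,U,\qquad U=\sum_{J,x}\underline q_J(x)\epsilon_J(x)^2.\tag{19}$$

To bound $\mathbb EU$, fix $J$ and $x$. Let $Z_t$ be the partial sum of $\epsilon_J(x)$ through period $t$, and let $m_t=\min_{a\le t'\le t}q_{t'}(x)$. Given $\mathcal E$, $Z$ is a martingale, while $m_t$ is predictable and nonincreasing. Therefore
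$$\mathbb E[m_tZ_t^2]\le\mathbb E[m_{t-1}Z_{t-1}^2]+\mathbb E\big[q_t(x)(\phi_t-\omega_t(x))^2\big],$$
where the first term is zero for $t=a$. Summed over $x$, the last term is at most $CH$ by (9) and (11). Each period lies in at most $H$ left halves, so $\mathbb EU\le CH^2K$.

**Wrapping up.** The multiples of $\Gamma$ in (17), (18) and (19) total at most the credit $\Gamma/(2H)$ in (14). So whp
$$G\le C\Lambda RH^4+3K\max_s\|\xi_s\|+C\eta H^3V+48H\eta U.$$
The right side is always nonnegative, and always $G\le4K/\gamma\le4K^{3/2}$. Take expectations, using (10) and $\eta H^4K\le HR$. This gives $\mathbb EG\le C\Lambda RH^4$, and (13) proves Theorem 3. $\square$

### 8.2 Proof of the Lower Bound

A sum $Z$ of $m$ independent fair signs has $\mathbb EZ^2=m$ and $\mathbb EZ^4\le3m^2$. Hölder's inequality then gives $\mathbb EZ^+\ge\frac12\sqrt{m/3}$.

**The term $\sqrt K$.** Let $r\equiv1/2$ and let $u_t$ be uniform on $\{0,1\}$. Every offer has expected welfare at most 0. The better of wages 0 and $1/2$ in hindsight earns $(\sum_t(u_t-1/2))^+$, whose mean is at least $\frac14\sqrt{K/3}$.

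It remains to prove the bound $c(\lambda K)^{4/7}$, and we may assume $\lambda K\ge1$.

**A market with three groups.** Let $m=\lceil(\lambda K)^{2/7}\rceil$ and draw independent fair signs $\sigma_1,\dots,\sigma_m$. Given the signs, workers are iid as follows.

| Group | Probability | $u$ | $v$ |
|---|---|---|---|
| Bottom | $1/4$ | $0$ | $1/4$ |
| Middle, type $j=1,\dots,m$ | $1/(4m)$ each | $(j-\frac12)/(4m)$ | $1/4+u-\sigma_j/(8m)$ |
| Top | $1/2$ | $(15-3\lambda)/16$ | $1/2$ |

The reservation wage of type $j$ is an endpoint of the cell $I_j=[\frac14+\frac{j-1}{4m},\frac14+\frac j{4m})$. So every choice of signs gives an Akerlof market.

A wage below $1/4$ yields zero. Call a wage in $[1/4,1/2)$ *costly*. It attracts the bottom group and only workers with $u\le v$, so its expected welfare is at most $-1/16$. A wage of at least $1/2$ attracts everyone. Its expected welfare is at most that of wage $1/2$, which is
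$$W=\mathbb Eu-\frac{1-\lambda}2-\lambda\,\mathbb Ev=\frac\lambda{32m^2}\sum_j\sigma_j.$$
Averaged over the signs, the benchmark is at least
$$K\,\mathbb EW^+\ge\frac{\lambda K}{64m^2}\sqrt{m/3}.$$

**What the firm can learn.** Tell the firm each worker's group and type after the period. Its feedback then depends on the signs only when it offers a wage in $I_j$ to a worker of type $j$, which discloses $\sigma_j$. A costly offer does so with probability $1/(4m)$. Undisclosed signs remain independent and fair.

Let $n$ be the expected number of costly offers, and let $M_t$ be the sum of the distinct signs disclosed before period $t$. Then $M_t$ is a centred martingale with $\mathbb EM_t^2\le n/(4m)$. The conditional mean of $W$ is $\lambda M_t/(32m^2)$. So the firm's expected total welfare is at most
$$\frac\lambda{32m^2}\sum_t\mathbb EM_t^+-\frac n{16}\le\frac{\lambda K\sqrt n}{128m^{5/2}}-\frac n{16}\le\frac{(\lambda K)^2}{4096\,m^5}\le\frac{\lambda K}{4096\,m^{3/2}}.$$
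Average regret is therefore at least $\lambda K/(120m^{3/2})\ge c(\lambda K)^{4/7}$. Some choice of signs attains this bound. Taking the worse of the two markets proves Theorem 4. $\square$

### 8.3 Proof of Proposition 6

Draw each worker's group independently, with probabilities $1/4$, $1/4$ and $1/2$ as above. Divide time into phases, ending a phase after each costly offer. Phase $k$ has a fresh fair sign $\sigma_k$. Put $a_1=1/8$ and $a_{k+1}=a_k+\sigma_k2^{-k-3}$. In phase $k$ the bottom, middle and top workers are
$$\Big(0,\tfrac14\Big),\qquad\Big(a_k,\ \tfrac38-\tfrac{\sigma_k}8\Big),\qquad\Big(\tfrac{15-3\lambda}{16}+\tfrac12\big(\tfrac18-a_k\big),\ \tfrac12\Big).$$
All $a_k$ lie in $(0,1/4)$. Later values exceed $a_k$ if $\sigma_k=1$ and fall below it otherwise. So the realised sequence is Akerlof.

In phase $k$, wage $1/2$ has expected welfare $\lambda\sigma_k/32$. Nothing about $\sigma_k$ is revealed until the phase ends. If $n$ is the expected number of costly offers, the firm's expected welfare is thus at most $-n/16$.

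Let $\ell_k$ be the length of phase $k$, and let $M=\sum_k\sigma_k\ell_k$. The total welfare of wage $1/2$ equals $\lambda M/32$ plus a martingale with second moment at most $K$. The benchmark is therefore at least $\lambda\,\mathbb EM^+/32-\sqrt K$.

Given the group draws and the firm's coins, $\ell_k$ is determined by $\sigma_1,\dots,\sigma_{k-1}$. So $M$ is the final value of a centred martingale with square function $\Sigma=(\sum_k\ell_k^2)^{1/2}$. The weak-type inequality of [Burkholder, 1973] states that $y\,\mathbb P(\Sigma>y)\le3\,\mathbb E|M|$ for all $y>0$.

With probability at least $1/2$ there are at most $2(n+1)$ phases, and then $\Sigma\ge K/\sqrt{2(n+1)}$. Hence
$$\mathcal R\ge\frac n{16}+\frac{c\lambda K}{\sqrt{n+1}}-\sqrt K\ge c(\lambda K)^{2/3}-2\sqrt K.$$
The adversary can also force $c\sqrt K$ by Theorem 4. The larger of the two bounds is at least a constant times $(\lambda K)^{2/3}$. $\square$
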